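\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\hat{\mathrm{E}}}
\newcommand{\hP}{\hat{\mathrm{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Matching Horizon Bounds for Value Iteration in Optimal Savings Problems with Markov Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

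\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast value iteration, started from zero, converges in the optimal savings problem with finite-state Markov shocks and an increasing concave utility function that is bounded below. The Perov contraction theorem bounds the rate by a spectral radius, and this bound degenerates as the radius tends to one. Whenever the value is finite for all such utility functions, the error after $k$ steps is shown to be $O(e^{-k/(400N)})$ with $N=m+H\log(1+m)$. Here $H$ is the discount horizon and $m$ measures how long a risk-neutral agent postpones consumption. Both can stay bounded as the spectral radius tends to one. Examples satisfying the Perov condition show that $N$, including the logarithm, is optimal in the worst case up to a universal factor.

\medskip

\textbf{Keywords:} convergence rate, lower bound, optimal savings, optimal stopping, Perov contraction, value iteration.
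\end{abstract}

\section{Introduction}

A contraction argument does two things for a dynamic program. It shows that the Bellman operator $T$ has a unique fixed point $v^*$, and it shows that the iterates $T^kv_0$ approach $v^*$ geometrically \cite{Blackwell1965}. The choice $v_0=0$ is of special interest, because $v_k=T^k0$ is the value of the $k$-period problem. The decay of $v^*-v_k$ thus measures both the cost of computing the solution and how far ahead the agent needs to plan.

For unbounded rewards, Toda \cite{Toda2023} obtains both conclusions by combining a weighted supremum norm with the contraction theorem of Perov. His application is the optimal savings problem in which a finite Markov chain with transition matrix $P$ drives the discount factor $\beta$ and the gross return $R$, and utility is increasing, concave, and bounded below. Define the matrices $A,K,B$ by
\begin{equation}
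\begin{split}
A(z,z')&=P(z,z')\beta(z,z'),\\
K(z,z')&=A(z,z')R(z,z'),\\
B(z,z')&=A(z,z')\max\{1,R(z,z')\}.
\end{split}\label{eq:matrices}
\end{equation}
If the spectral radius satisfies $\rho(B)<1$, then Theorems 1 and 3 and the proof of Proposition 4 in \cite{Toda2023} give
\begin{equation}
\sup_{w,z}\frac{|v^*(w,z)-v_k(w,z)|}{w+1}=O(\lambda^k)\quad\text{for every }\lambda>\rho(B), \label{eq:perov}
\end{equation}
where $w$ is wealth. The long-run discount condition of Peng, Stachurski, and Yeh \cite{PSY2026}, which covers Perov contractions, also controls convergence through a spectral radius. So do the contraction arguments for the Euler equation in \cite{LiStachurski2014,MST2020}, where the relevant quantity is $\rho(K)$.

A drawback of \eqref{eq:perov} is that it calls for a horizon of order $1/(1-\rho(B))$. This horizon diverges as returns come close to offsetting discounting in the long run. Since the value can be infinite on the other side of that boundary \cite[Proposition 5]{Toda2023}, one might expect the slowdown to be real. It is indeed real for some initial functions $v_0$ (Section \ref{subsec:discussion}), so an estimate that holds for every $v_0$ of linear growth cannot remove it.

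This paper finds the worst-case horizon for $v_0=0$ in terms of two other quantities. The first is the discount horizon $H$, which equals $1/(1-\beta)$ when $\beta$ is constant. The second is a waiting time $m\ge1$, computed from the finite-state stopping problem of a risk-neutral agent. Neither depends on the utility function. Assuming only that the value is finite for every utility function in the above class, I show in Theorem \ref{thm:upper} that the left-hand side of \eqref{eq:perov} is $O(e^{-k/(400N)})$, where
\begin{equation}
N\coloneqq m+H\log(1+m). \label{eq:N}
\end{equation}
For example, fix an irreducible $P$ and returns $R>1$, and raise a constant discount factor until $\rho(B)=1$. Then $N$ remains bounded, and convergence is geometric even at the boundary (Corollary \ref{cor:boundary}). If $\beta$ is constant and the conditional mean of $\beta R$ never exceeds one, the error is $O(k\beta^k)$ regardless of $\rho(B)$ (Proposition \ref{prop:impatient}).

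I then show that \eqref{eq:N} cannot be improved by more than a universal factor, even among problems with constant discounting, an irreducible chain, and $\rho(B)<1$ (Theorem \ref{thm:lower}). In particular, when $m$ and $H$ are comparable, a slightly risk-averse agent may need a horizon of order $H\log H$, although order $H$ suffices for both bounded and linear utility. Finally, Proposition \ref{prop:nospectral} shows that $m$ cannot be replaced with the spectral radius of the risk-neutral stopping problem.

Convergence of value iteration from below is known under weak conditions \cite{Kamihigashi2014}, but without a rate. Rates better than the contraction modulus are known for relative values and policies when the controlled state is ergodic \cite{MortonWecker1977,Bray2019}, which is not assumed here. The turnpike literature \cite{BianZheng2019} gives rates for long-horizon policies in continuous-time portfolio models under conditions on the asymptotic shape of utility. I am not aware of earlier matching bounds for the class of savings problems in \cite{Toda2023}.

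\section{Optimal savings problem}

This section describes the model and defines $H$ and $m$. Inequalities and maxima of vectors are taken entry by entry, $\one$ is the vector of ones, and $g\gg0$ means that all entries of $g$ are positive. We write $\norm{\cdot}$ for the maximum norm of a vector and for the induced norm (the largest absolute row sum) of a matrix. The words increasing and decreasing are used in the weak sense.

\subsection{Model}

Let $\{z_t\}$ be a Markov chain on a finite set $\sZ$ with transition matrix $P$. The discount factor $\beta(z,z')$, the gross return $R(z,z')$, and the income $y(z)$ are nonnegative. A \emph{node} at date $t$ is a history $(z_0,\dots,z_t)$ of positive probability. Given $(w_0,z_0)=(w,z)$, a \emph{plan} assigns consumption $c_t$ to each node subject to
\begin{equation}
0\le c_t\le w_t,\qquad w_{t+1}=R(z_t,z_{t+1})(w_t-c_t)+y(z_{t+1}). \label{eq:budget}
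\end{equation}
Put $D_{s,t}=\prod_{i=s}^{t-1}\beta(z_i,z_{i+1})$ and $D_t=D_{0,t}$. Taking suprema over plans, define
\[
v^*(w,z)=\sup\E\sum_{t=0}^\infty D_tu(c_t),\qquad v_k(w,z)=\sup\E\sum_{t=0}^{k-1}D_tu(c_t).
\]
Backward induction gives $v_k=T^k0$, where
\[
(Tv)(w,z)=\sup_{0\le c\le w}\Bigl\{u(c)+\sum_{z'}A(z,z')v\bigl(R(z,z')(w-c)+y(z'),z'\bigr)\Bigr\}.
\]

\begin{asmp}\label{asmp:u}
The function $u:[0,\infty)\to\mathbb{R}$ is increasing and concave, and $u(0)=0$.
\end{asmp}

Up to an additive constant, this is the class of utility functions in \cite{Toda2023}. Since $u\ge0$, interchanging suprema shows that $v_k\uparrow v^*$ and $Tv^*=v^*$. Hence $v^*$ is the fixed point found in \cite{Toda2023} when $\rho(B)<1$.

\begin{asmp}\label{asmp:K}
The matrices in \eqref{eq:matrices} satisfy $\rho(A)<1$ and $Kg\le g$ for some $g\gg0$.
\end{asmp}

If $\rho(B)<1$, Assumption \ref{asmp:K} holds with $g=(I-K)^{-1}\one$, because $A,K\le B$. It also holds if $\rho(A)<1$ and $K$ is irreducible with $\rho(K)=1$.

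\subsection{Two time scales}

The \emph{discount horizon} is $H\coloneqq\norm{(I-A)^{-1}}\ge1$. The vector $f=(I-A)^{-1}\one$ satisfies $Af=f-\one\le(1-1/H)f$. Therefore
\begin{equation}
\sum_{t\ge j}A^t\one=A^jf\le He^{-j/H}\one\qquad(j=0,1,\dots). \label{eq:Atail}
\end{equation}
In particular, dropping the normalization $u(0)=0$ changes $v^*-v_k$ by at most $|u(0)|He^{-k/H}$.

Next consider an agent with $u(c)=c$ and no income. For this agent $v_k(w,z)=h_k(z)w$, where
\[
h_0=0,\qquad h_{k+1}=\max\{\one,Kh_k\}.
\]
The sequence $h_k$ is increasing and is bounded by every $g\ge\one$ with $Kg\le g$. Its limit $h$ is thus the least such vector, and $h=\max\{\one,Kh\}$. The agent is willing to consume in the states $\sS\coloneqq\{z:h(z)=1\}$ and strictly prefers to wait in $\sC\coloneqq\sZ\setminus\sS$. Define the Doob transform
\[
Q(z,z')\coloneqq K(z,z')h(z')/h(z).
\]
Its row sums are at most one, with equality on $\sC$. A subscript $\sC$ on a matrix denotes the principal submatrix indexed by $\sC$.

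\begin{lem}\label{lem:transient}
Under Assumption \ref{asmp:K}, the set $\sS$ is nonempty. If $\sC$ is also nonempty, then $\rho(Q_\sC)<1$.
\end{lem}

\begin{proof}
Let $\sC'\subset\sC$ consist of the states from which no path of positive entries of $K$ leads to $\sS$. It suffices to show that $\sC'$ is empty. If not, let $g$ equal $h/\min_{\sC'}h$ on $\sC'$ and $h$ elsewhere. Then $\one\le g\le h$ and $g\ne h$. No positive entry of $K$ leads out of $\sC'$, so $Kg\le g$. This contradicts the minimality of $h$.
\end{proof}

The \emph{waiting time} is
\[
m\coloneqq1+\norm{(I-Q_\sC)^{-1}},
\]
with $m\coloneqq1$ if $\sC$ is empty. Thus $m-1$ is the longest expected time to reach $\sS$ under $Q$. We have $m=1$ exactly when $K\one\le\one$, a property called conditional impatience in \cite{Toda2026}. Since $Q_\sC^j\one$ decreases in $j$ and its sum over $j\ge0$ is at most $(m-1)\one$, we have
\begin{equation}
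Q_\sC^{n-1}\one\le\frac{m-1}{n}\one\le\frac12\one\qquad\text{for }n\coloneqq\lfloor2m\rfloor. \label{eq:wait}
\end{equation}

\begin{rem*}
Assumption \ref{asmp:K} is necessary for a result that covers all increasing concave $u:[0,\infty)\to\mathbb{R}$. For $u(c)=1+c$, the value is at least $\sum_t(A^t\one)(z)+h_k(z)w$ for every $k$. If it is finite everywhere, then $\rho(A)<1$ and we may take $g=\lim h_k$. Conversely, \eqref{eq:finite} below shows that Assumption \ref{asmp:K} makes the value finite for all such $u$.
\end{rem*}

\section{Convergence of value iteration}

In this section we turn an arbitrary plan into a $k$-period plan that is almost as good. Assumptions \ref{asmp:u} and \ref{asmp:K} are in force throughout. Fix $(w,z)$ and a plan, and let $W=\E\sum_tD_tu(c_t)$ be its lifetime utility.

\subsection{Following one dollar}

We keep track of utility by following a randomly chosen unit of wealth, in the spirit of the size-biasing method for branching processes \cite{LPP1995}. Let $\alpha_t=c_t/w_t$, with $\alpha_t=0$ if $w_t=0$. A \emph{dollar} located at a date-$t$ node with $w_t>0$
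\begin{itemize}
\item is consumed with probability $\alpha_t/h(z_t)$,
\item moves to the successor node with state $z'$ with probability $(1-\alpha_t)Q(z_t,z')$,
\item is lost with the remaining probability.
\end{itemize}
This defines a Markov chain on the nodes with positive wealth. Write $\hP_s$ and $\hE_s$ for probability and expectation when it starts from a given node at date $s$. These are functions of that node. Let $\tau\le\infty$ be the last date at which the dollar is present. Put $X=c_\tau>0$ if the dollar is consumed and $X=\infty$ otherwise. A semicolon inside an expectation restricts it to the event that follows.

Define the average utility $\phi(c)=u(c)/c$ for $0<c<\infty$, and set $\phi(\infty)=0$. By concavity, $\phi$ is decreasing. Finally, put
\[
x_0=h(z)w,\qquad x_b=h(z_b)y(z_b)\quad(b\ge1),\qquad \bar y=\max_{z'}h(z')y(z'),
\]
and $U(x)=Hu(x/H)$. In sums over $b$, terms with $x_b=0$ are omitted.

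\begin{lem}\label{lem:dollar}
The dollar has the following properties.
\begin{enumerate}
\item For every nonnegative function $\xi_t$ of the date-$t$ node,
\begin{align}
\E\sum_tD_tc_t\xi_t&=\E\sum_bD_bx_b\,\hE_b[\xi_\tau;X<\infty], \label{eq:id1}\\
\E\sum_tD_th(z_t)w_t\xi_t&=\E\sum_bD_bx_b\,\hE_b\sum_{t=b}^\tau\xi_t. \label{eq:id2}
\end{align}
\item If $0<a\le h(z_s)w_s/H$, then
\begin{align}
\hE_s[a/X;\tau\ge s+j]&\le e^{-j/H}\qquad(j=0,1,\dots), \label{eq:cap}\\
\hE_s\phi(X)&\le\phi(a). \label{eq:jensen}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $G_{s,t}=\prod_{i=s}^{t-1}(1-\alpha_i)R(z_i,z_{i+1})$. Starting at date $s$, the dollar reaches a given date-$t$ node with probability equal to the conditional probability of that node under $P$ times $D_{s,t}G_{s,t}h(z_t)/h(z_s)$. Hence
\begin{align}
h(z_s)\hE_s[\xi_\tau;X<\infty]&=\E_s\sum_{t\ge s}D_{s,t}G_{s,t}\alpha_t\xi_t, \label{eq:law}\\
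h(z_s)\hE_s\sum_{t=s}^\tau\xi_t&=\E_s\sum_{t\ge s}D_{s,t}G_{s,t}h(z_t)\xi_t, \notag
\end{align}
where $\E_s$ is the expectation under $P$ given the date-$s$ node. Both identities follow, because \eqref{eq:budget} gives $w_t=\sum_{b\le t}G_{b,t}x_b/h(z_b)$.

(ii) Since $w_t\ge G_{s,t}w_s$, we have $G_{s,t}\alpha_t/c_t\le1/w_s$ whenever $c_t>0$. By \eqref{eq:law} and \eqref{eq:Atail},
\[
h(z_s)w_s\hE_s[1/X;\tau\ge s+j]\le\sum_{t\ge s+j}\E_sD_{s,t}\le He^{-j/H},
\]
which implies \eqref{eq:cap}. The function $\omega(x)=xu(1/x)$, with $\omega(0)=0$, is increasing and concave on $[0,\infty)$. Jensen's inequality and \eqref{eq:cap} with $j=0$ give $\hE_s\phi(X)=\hE_s\omega(1/X)\le\omega(1/a)=\phi(a)$.
\end{proof}

Taking $\xi_t=\phi(c_t)$ in \eqref{eq:id1} (and $\xi_t=0$ if $c_t=0$) and $a=x_b/H$ in \eqref{eq:jensen}, we obtain
\begin{equation}
W\le\E\sum_bD_bU(x_b)\le U(h(z)w)+HU(\bar y)<\infty. \label{eq:finite}
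\end{equation}

\subsection{Gradual liquidation}

We now wind the plan down by running it at a shrinking scale $1-F_t$ and consuming the wealth that this releases. Let $k\ge1$ and $\theta\in(0,1]$. A \emph{schedule} is a process $0\le F_0\le F_1\le\dots\le1$ such that $F_0$ is constant, $F_{t+1}$ is a function of the date-$t$ node, and $\Delta_t\coloneqq F_{t+1}-F_t$ satisfies
\[
\Delta_t\le\theta F_{t+1},\qquad \Delta_t=0\text{ unless $t<k$ and $z_t\in\sS$}.
\]

\begin{lem}\label{lem:liquidate}
For every schedule,
\begin{equation}
W-v_k(w,z)\le\E\sum_bD_bx_b(L_b+M_b), \label{eq:loss}
\end{equation}
where
\begin{align*}
L_b&=F_b\hE_b\phi(X)+\hE_b\sum_{t=b}^\tau\Delta_t\bigl(\phi(X)-\phi(\theta w_t)\bigr),\\
M_b&=\hE_b[(1-F_k)\phi(X);\tau\ge k].
\end{align*}
\end{lem}

\begin{proof}
Let $c_t'=(1-F_{t+1})c_t+\Delta_tw_t$, and let $w_t'$ be the resulting wealth, with $w_0'=w$. If $w_t'\ge(1-F_t)w_t$, then $w_t'-c_t'\ge(1-F_{t+1})(w_t-c_t)\ge0$, and so $w_{t+1}'\ge(1-F_{t+1})w_{t+1}$. By induction, $c'$ is a plan.

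The weights $1-F_{t+1}$ and $\Delta_t/\theta$ sum to at most one. Concavity and $u(0)=0$ therefore give
\[
u(c_t')\ge(1-F_{t+1})u(c_t)+\frac{\Delta_t}{\theta}u(\theta w_t).
\]
Summing over $t<k$ and using $F_{t+1}=F_k$ for $t\ge k$, we obtain
\[
W-v_k(w,z)\le\E\sum_tD_t\bigl(F_{t+1}+(1-F_k)1_{\{t\ge k\}}\bigr)u(c_t)-\E\sum_tD_t\frac{\Delta_t}{\theta}u(\theta w_t).
\]
The first expectation is finite by \eqref{eq:finite}, and the second involves finitely many nodes. Apply \eqref{eq:id1} to the first, noting that $F_{\tau+1}=F_b+\sum_{t=b}^\tau\Delta_t$. Apply \eqref{eq:id2} to the second with $\xi_t=\Delta_t\phi(\theta w_t)$ at nodes of positive wealth, noting that $h(z_t)=1$ whenever $\Delta_t>0$. The result is \eqref{eq:loss}.
\end{proof}

When $m=1$, a deterministic schedule suffices. This case includes the uniform growth condition $B\one\ll\one$ of the classical weighted norm approach.

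\begin{prop}\label{prop:impatient}
Suppose Assumption \ref{asmp:u} holds, $\beta\in(0,1)$ is constant, and $K\one\le\one$. Then for all $k\ge1$,
\[
v^*(w,z)-v_k(w,z)\le\beta^k\bigl(U(w)+(k+H-1)U(\bar y)\bigr).
\]
\end{prop}

\begin{proof}
Here $h=\one$ and $H=1/(1-\beta)$. Take $\theta=1/H$ and $F_t=\min\{1,\beta^{k-t}\}$. Then $M_b=0$. Conditional on the dollar reaching a node at date $t$, the mean of $\phi(X)-\phi(\theta w_t)$ is nonpositive by \eqref{eq:jensen}. Hence $x_bL_b\le F_bU(x_b)$. Since $F_0=\beta^k$ and $\sum_{b\ge1}\beta^bF_b=(k+H-1)\beta^k$, the claim follows from \eqref{eq:loss} by taking the supremum over plans.
\end{proof}

\begin{rem*}
Equality holds for $R=1/\beta$, $y=0$, $u(c)=\min\{c,1\}$, and $w=H$. The geometric schedule was suggested by the iteration estimate of Du \cite{Du1990} for monotone concave operators, applied to the conjugate of the value function.
\end{rem*}

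When $m>1$, liquidation is possible only at visits to $\sS$. It must then proceed in larger steps, and the individual terms of $L_b$ may be positive. The next theorem, our main upper bound, chooses the steps so that gains from early ones pay for losses from later ones.

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{asmp:u} and \ref{asmp:K} hold, and let $N=m+H\log(1+m)$. Then for all $k\ge1$, $w\ge0$, and $z\in\sZ$,
\begin{equation}
0\le v^*(w,z)-v_k(w,z)\le8\exp\left(-\frac{k}{400N}\right)\bigl(U(h(z)w)+HU(\bar y)\bigr). \label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: constants.} Recall that $n=\lfloor2m\rfloor\ge2$, and put
\[
N_0=2n+H(1+\log n),\quad \eta=\frac1{3N_0},\quad \theta=n\eta,\quad \delta=\frac1{400N},\quad \epsilon=e^{-\delta k}.
\]
Then $\theta\le1/6$ and $\theta H\le n/4$. Since $2em\le(1+m)^4$, we have $N_0\le4N$, so $2\delta\le\eta\le1/H$. Let $\psi(j)=e^{\eta(2n+j)}-1$. For any measure $\nu$ on $\{0,1,\dots\}$,
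\begin{equation}
(\forall j)\ \nu(\{j,j+1,\dots\})\le\min\{1,ne^{-j/H}\}\quad\implies\quad\int\psi\,d\nu\le\frac12. \label{eq:tail}
\end{equation}
Indeed, the tails of such a $\nu$ are dominated by those of $H\log n+H\mathcal{E}$, where $\mathcal{E}$ is a standard exponential variable. As $\psi$ is nonnegative and increasing,
\[
\int\psi\,d\nu\le\frac{e^{\eta(2n+H\log n)}}{1-\eta H}-1\le\frac1{1-\eta N_0}-1=\frac12.
\]
We also record that \eqref{eq:cap} with $a=w_t/H$ and Markov's inequality give
\begin{equation}
\hP_t(X\le\theta w_t,\ \tau\ge t+j)\le\theta He^{-j/H}\le\frac n4e^{-j/H}. \label{eq:low}
\end{equation}

\emph{Step 2: the schedule.} Divide the dates into blocks $\{in,\dots,in+n-1\}$, $i=0,1,\dots$. Call a date-$t$ node an \emph{opportunity} if $w_t>0$ and $t$ is the first date in its block with $z_t\in\sS$. An opportunity is \emph{good} if
\[
\hP_t(X>\theta w_t)\ge1/2,
\]
and \emph{bad} otherwise. Let $J_t$ count the good opportunities at dates before $\min\{t,k\}$, and define
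\[
F_t=\min\{1,\epsilon e^{\theta J_t}\}.
\]
This is a schedule because $F_t\ge e^{-\theta}F_{t+1}\ge(1-\theta)F_{t+1}$. The dates $s,\dots,t$ meet at most $2+(t-s)/n$ blocks, so
\begin{equation}
F_{t+1}-F_s\le F_s\psi(t-s)\quad(s\le t),\qquad F_b\le\epsilon(1+\psi(b)). \label{eq:growth}
\end{equation}
In Steps 3 and 4 we fix a date-$b$ node with $x_b>0$ and put $a=x_b/H$. Since $x_b\le h(z_b)w_b$, both \eqref{eq:cap} and \eqref{eq:jensen} apply. Since $\phi$ is decreasing and $u$ is increasing,
\begin{equation}
(\phi(X)-\phi(a))^+\le\phi(a)\,a/X. \label{eq:split}
\end{equation}

\emph{Step 3: the bound on $L_b$.} For $\lambda>0$, let $\mathsf{I}=\{c\in(0,\infty):\phi(c)>\lambda\}$ and
\[
\Sigma_\lambda=\sum_{t=b}^\tau\Delta_t\bigl(1_{\mathsf I}(X)-1_{\mathsf I}(\theta w_t)\bigr).
\]
By Fubini's theorem, the second term of $L_b$ equals $\int_0^\infty\hE_b\Sigma_\lambda\,d\lambda$. Let $\sigma$ be the first date $t\in[b,\tau]$ with $\Delta_t>0$ and $\theta w_t\notin\mathsf I$. If there is no such date, then $\Sigma_\lambda\le0$. Otherwise, splitting the sum at $\sigma$ and using \eqref{eq:growth} gives
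\begin{equation}
\Sigma_\lambda\le\begin{cases}F_\sigma\psi(\tau-\sigma)&\text{if }X\in\mathsf I,\\ -(F_\sigma-F_b)&\text{if }X\notin\mathsf I.\end{cases} \label{eq:credit}
\end{equation}
Condition on the node reached at the stopping time $\sigma$, and put
\[
d=\hE_\sigma[\psi(\tau-\sigma);X\in\mathsf I].
\]
Because $\phi$ is decreasing, $X\in\mathsf I$ implies $X<\theta w_\sigma$. Hence $d\le1/2$ by \eqref{eq:low} and \eqref{eq:tail}. The node is a good opportunity, so $\hP_\sigma(X\notin\mathsf I)\ge1/2\ge d$. By \eqref{eq:credit}, the conditional mean of $\Sigma_\lambda$ is at most $F_\sigma d-(F_\sigma-F_b)d=F_bd$. Since $\psi(\tau-\sigma)\le\psi(\tau-b)$, it follows that
\[
\hE_b\Sigma_\lambda\le F_b\min\Bigl\{\frac12,\ \hE_b[\psi(\tau-b);\phi(X)>\lambda]\Bigr\}.
\]
Integrate the first bound over $\lambda\le\phi(a)$ and the second over $\lambda>\phi(a)$. By \eqref{eq:split},
\[
\int_0^\infty\hE_b\Sigma_\lambda\,d\lambda\le F_b\phi(a)\Bigl(\frac12+\hE_b[\psi(\tau-b)\,a/X;X<\infty]\Bigr)\le F_b\phi(a).
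\]
The last inequality is \eqref{eq:tail} for $\nu(\{j\})=\hE_b[a/X;\tau=b+j]$, whose tails are bounded by \eqref{eq:cap}. Adding the first term of $L_b$ and using \eqref{eq:jensen} and \eqref{eq:growth}, we obtain
\begin{equation}
L_b\le2\epsilon(1+\psi(b))\phi(a). \label{eq:Lb}
\end{equation}

\emph{Step 4: the bound on $M_b$.} Let $n_1=\lceil3/(2\theta)\rceil$, $n_2=\lceil(H\log n)/n\rceil$, and $r=(n_1+n_2)n$. Then $r\le\frac92N_0+2n+H\log n\le22N$. Start a dollar at a date $s$ that is a multiple of $n$ and satisfies $s+r\le k$. We claim that
\begin{equation}
\hE_sY\le\frac78,\qquad\text{where }Y=e^{-\theta(J_{s+r}-J_s)}1_{\{\tau\ge s+r\}}. \label{eq:round}
\end{equation}
Let $\mathcal{B}$ be the event that the dollar visits a bad opportunity during its first $n_1$ blocks. At the first such node, with date $t$, we have $\hP_t(X\le\theta w_t)>1/2$. On the other hand, \eqref{eq:low} gives $\hP_t(X\le\theta w_t,\ \tau\ge t+n_2n)\le1/4$. Thus $\hP_t(\tau<s+r)\ge1/4$, and
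\[
\hE_s[Y;\mathcal{B}]\le\tfrac34\hP_s(\mathcal{B}).
\]
To treat the complement, assign a factor to each of the first $n_1$ blocks. The factor is $1$ if the dollar is present throughout the block and the state stays in $\sC$. It is $e^{-\theta}$ if the dollar is present throughout the block and visits a good opportunity. It is $0$ otherwise. Outside $\mathcal{B}$, the product of these factors is at least $Y$. By \eqref{eq:wait}, the conditional mean of each factor given the past is at most
\[
\frac{1+e^{-\theta}}2=e^{-\theta/2}\cosh(\theta/2)\le e^{-\theta/2+\theta^2/8}\le e^{-23\theta/48}.
\]
Hence $\hE_s[Y;\mathcal{B}^c]\le e^{-23/32}<1/2$. Since $Y\le1$, we conclude that
\[
\hE_sY\le\tfrac34\hP_s(\mathcal{B})+\min\{\tfrac12,1-\hP_s(\mathcal{B})\}\le\tfrac78,
\]
which is \eqref{eq:round}.

We have $2\delta r\le0.11<\log(8/7)$. Between dates $b$ and $k$ there are at least $(k-b)/r-2$ consecutive stretches of length $r$ to which \eqref{eq:round} applies. By the Markov property,
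\[
\hE_b[e^{-\theta J_k};\tau\ge k]\le e^{4\delta r}e^{-2\delta(k-b)}\le2\epsilon^2e^{2\delta b},
\]
and this is trivially true for $b>k$ as well. Since $F_k<1$ implies $e^{-\theta J_k}>\epsilon$, we obtain $\hP_b(\tau\ge k,\ F_k<1)\le2\epsilon e^{2\delta b}$. Moreover, \eqref{eq:cap} gives $\hE_b[a/X;\tau\ge k]\le e^{-(k-b)^+/H}\le\epsilon e^{\delta b}$. Combining these two bounds with \eqref{eq:split} and $e^{2\delta b}\le1+\psi(b)$ yields
\begin{equation}
M_b\le3\epsilon(1+\psi(b))\phi(a). \label{eq:Mb}
\end{equation}

\emph{Step 5: summation.} Since $x_b\phi(x_b/H)=U(x_b)$, it follows from \eqref{eq:loss}, \eqref{eq:Lb}, and \eqref{eq:Mb} that
\[
W-v_k(w,z)\le5\epsilon\sum_b(1+\psi(b))\E[D_bU(x_b)].
\]
We have $1+\psi(0)=e^{2\theta}\le3/2$. By \eqref{eq:Atail} and \eqref{eq:tail} with $\nu(\{b\})=\E D_b/H$, we also have $\sum_b(1+\psi(b))\E D_b\le3H/2$. As $x_b\le\bar y$ for $b\ge1$, taking the supremum over plans proves \eqref{eq:main}.
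\end{proof}

\subsection{Discussion}\label{subsec:discussion}

Because $U(x)\le u(1)\max\{H,x\}$, the bound \eqref{eq:main} controls the weighted norm in \eqref{eq:perov}. It is not always the smaller of the two bounds, and I have not tried to optimize its constants. Its advantage is that it need not deteriorate near the boundary.

\begin{cor}\label{cor:boundary}
Fix $P,R,y$. Suppose the matrix $(P(z,z')R(z,z'))$ is irreducible with spectral radius $1/\bar\beta>1$. Then there exist $C<\infty$ and $\lambda<1$ such that
\[
\sup_{w,z}\frac{v^*(w,z)-v_k(w,z)}{w+1}\le Cu(1)\lambda^k
\]
for all $k\ge1$, all constant discount factors $\beta\in[0,\bar\beta]$, and all $u$ satisfying Assumption \ref{asmp:u}.
\end{cor}

\begin{proof}
Let $\bar K$ be the matrix $K$ at $\beta=\bar\beta$, and let $g\ge\one$ be a right Perron vector of $\bar K$. For $\beta\le\bar\beta$, Assumption \ref{asmp:K} holds, $H\le1/(1-\bar\beta)$, and $h\le g$. By Lemma \ref{lem:transient}, $\sC$ is a proper subset of $\sZ$. If it is nonempty, irreducibility gives $\rho(\bar K_\sC)<1$, and $m\le1+\norm{g}\norm{(I-\bar K_\sC)^{-1}}$. There are finitely many possible sets $\sC$, so $m$ is bounded uniformly in $\beta$. Now apply Theorem \ref{thm:upper}.
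\end{proof}

If $R\ge1$ in this corollary, then $\rho(B)=\beta/\bar\beta$ ranges all the way up to one.

The initial function matters. By monotonicity of $T$, the bound \eqref{eq:main} holds for $T^kv_0$ whenever $0\le v_0\le v^*$. In contrast, let $g\ge0$ be a nonzero vector with $Kg=\rho(K)g$, and take $v_0(w,z)=g(z)w$. Saving everything shows that $(T^kv_0)(w,z)\ge\rho(K)^kg(z)w$. If $u(c)/c\to0$ as $c\to\infty$, then $v^*(w,z)/w\to0$ as $w\to\infty$ by \eqref{eq:finite}, and so
\[
\sup_{w,z}\frac{|(T^kv_0)(w,z)-v^*(w,z)|}{w+1}\ge\rho(K)^k\norm{g}.
\]
When $R\ge1$ we have $K=B$. The Perov rate is then exact for arbitrary initial functions of linear growth.

\section{Lower bounds}

We now ask how much room Theorem \ref{thm:upper} leaves. The next result shows that only the constant in the exponent can be improved.

\begin{thm}\label{thm:lower}
Let $H\ge2$ be a real number and $\ell\ge1$ an integer. There is a savings problem satisfying Assumption \ref{asmp:u}, with constant discount factor $\beta=1-1/H$, irreducible $P$, $\rho(B)<1$, and waiting time $m\le\ell$, such that at some $(w,z)$,
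\begin{equation}
\liminf_{k\to\infty}\bigl(v^*(w,z)-v_k(w,z)\bigr)^{1/k}\ge\exp\left(-\frac{40}{\ell+H\log(1+\ell)}\right). \label{eq:lower}
\end{equation}
\end{thm}

\begin{proof}
Write $\bar N=\ell+H\log(1+\ell)$. We use $1-x\ge e^{-2x}$ for $0\le x\le1/2$ and $\log(1+\ell)\le1.3\log\ell$ for $\ell\ge3$.

\emph{Case 1: $\ell\le2$.} Take one state, $R=y=w=1$, and $u(c)=\min\{c,1\}$. Then $m=1$, $\rho(B)=\beta$, and $v^*-v_k=H\beta^k$. Since $\beta\ge e^{-2/H}$ and $\bar N\le3H$, we obtain \eqref{eq:lower}.

In the remaining cases $y=0$, $w=1$, and
\begin{equation}
R(z,z')=\frac{\mu}{\beta}\frac{g(z)}{g(z')},\qquad \beta^{1/2}\le\mu<1, \label{eq:returns}
\end{equation}
where $g$ takes values in $\{1,\beta^{-1/2}\}$. Then $R\ge1$, $B=K$, and $Kg=\mu g$. Hence $\rho(B)=\mu<1$ and $h\le g$. In particular, every state with $g(z)=1$ belongs to $\sS$.

\emph{Case 2: $\ell\ge3$ and $8\ell>H\log\ell$.} Take $\sZ=\{0,1\}$, $g(0)=1$, $g(1)=\beta^{-1/2}$, and $u(c)=c$. Let $P(0,1)=1$ and $P(1,1)=\pi\coloneqq1-1/(\ell-1)$. Note that $-\log\pi<1/(\ell-2)\le3/\ell$. For $\mu$ close to one we thus have $\mu\pi\ge e^{-3/\ell}$ and
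\[
K(1,1)+K(1,0)=\mu\bigl(\pi+(1-\pi)\beta^{-1/2}\bigr)>1.
\]
Then $h(1)>1$ and $m=1+1/(1-\mu\pi)\le\ell$. For $k\ge1$ we have $h_k(0)=1$ and $h_{k+1}(1)=\mu\pi h_k(1)+K(1,0)$. Therefore
\[
v^*(1,1)-v_k(1,1)=(\mu\pi)^{k-1}(h(1)-1).
\]
Since $\bar N\le12\ell$ in this case, \eqref{eq:lower} follows.

\emph{Case 3: $\ell\ge3$ and $8\ell\le H\log\ell$.} Put
\[
\zeta=\frac{\ell}{H\log\ell}\le\frac18,\qquad q=\frac{2\ell\log(1/\beta)}{\log\ell}\le4\zeta.
\]
Take $\sZ=\{0,1,\dots,\ell-1,*\}$. From $0$ the chain moves to $*$ with probability $q$ and to $1$ otherwise. From $1$ it moves deterministically through $2,\dots,\ell-1$ and back to $0$. From $*$ it moves to $0$ with probability $1-\mu$ and stays otherwise. Let $g=1$ on $\{0,*\}$ and $g=\beta^{-1/2}$ elsewhere. The chain is irreducible. Since $\sC\subset\{1,\dots,\ell-1\}$, we have $Q_\sC^{\ell-1}=0$ and $m\le\ell$.

Let $u(c)=c^{1-\gamma}$ with $0<\gamma<1$, and put $K_\gamma(z,z')=A(z,z')R(z,z')^{1-\gamma}$. As usual for this utility function (see, e.g., \cite{Toda2019}), $v_k(w,z)=f_k(z)w^{1-\gamma}$, where $f_0=0$ and
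\begin{equation}
\begin{split}
f_{k+1}(z)&=\max_{0\le s\le1}\bigl\{(1-s)^{1-\gamma}+s^{1-\gamma}(K_\gamma f_k)(z)\bigr\}\\
&=\bigl(1+(K_\gamma f_k)(z)^{1/\gamma}\bigr)^\gamma.
\end{split}\label{eq:crra}
\end{equation}
The maximizer is $s_k(z)=1-f_{k+1}(z)^{-1/\gamma}$. Since $K_\gamma g^{1-\gamma}=\beta^\gamma\mu^{1-\gamma}g^{1-\gamma}$, the recursion is a contraction with modulus $\beta^\gamma$ in the maximum norm weighted by $g^{1-\gamma}$. This is also true at $\mu=1$. Hence $f=\lim f_k$ and $s=\lim s_k$ exist and are continuous in $\mu\in[\beta^{1/2},1]$.

Using $s_k(z)$ in the maximization that defines $f(z)$ gives
\[
(f-f_{k+1})(z)\ge s_k(z)^{1-\gamma}\bigl(K_\gamma(f-f_k)\bigr)(z).
\]
As $f\gg\one=f_1$ and $s_k\gg0$ for $k\ge1$, it follows that $f-f_k\gg0$ for all $k$. Applying the inequality $\ell$ times around the cycle, we find $(f-f_{k+\ell})(0)\ge\Theta_k(f-f_k)(0)$, where
\[
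\Theta_k\to\Theta\coloneqq(1-q)(\beta^\gamma\mu^{1-\gamma})^\ell\prod_{i=0}^{\ell-1}s(i)^{1-\gamma}.
\]
Thus the left-hand side of \eqref{eq:lower} at $z=0$ is at least $\Theta^{1/\ell}$.

We first estimate $\Theta$ at $\mu=1$. Write $f(z)=g(z)^{1-\gamma}x(z)^\gamma$. By \eqref{eq:returns} and \eqref{eq:crra},
\[
x(z)=g(z)^{1-1/\gamma}+\beta\Bigl(\sum_{z'}P(z,z')x(z')^\gamma\Bigr)^{1/\gamma},\qquad 1-s(z)=\frac{g(z)^{1-1/\gamma}}{x(z)}.
\]
Hence $x(*)=H$, $x(0)\ge1$, and $x(i)\ge\beta^{\ell-i}x(0)$ for $1\le i<\ell$. Since a power mean with positive exponent is at least the geometric mean,
\[
x(0)\ge\beta x(1)^{1-q}H^q\ge\beta^\ell x(0)^{1-q}H^q.
\]
Therefore $x(0)\ge H\beta^{\ell/q}=H/\sqrt\ell$. Using $\log\ell\le\sqrt\ell$, we get $1-s(0)\le\sqrt\ell/H\le\zeta$. For $1\le i<\ell$ we have $1-s(i)\le\beta^{(1/\gamma-1)/2-\ell}$, which tends to zero as $\gamma\downarrow0$. Consequently,
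\[
\liminf_{\gamma\downarrow0}\Theta\ge(1-q)(1-\zeta)\ge e^{-10\zeta}.
\]
Fix $\gamma$ so that $\Theta>e^{-11\zeta}$ at $\mu=1$. By continuity, the same inequality holds for some $\mu<1$. Then $\Theta^{1/\ell}>\exp(-11/(H\log\ell))$. Since $\bar N\le2H\log\ell$ in this case, \eqref{eq:lower} follows.
\end{proof}

\begin{rem*}
Consider all problems satisfying Assumptions \ref{asmp:u} and \ref{asmp:K} with discount horizon $H\ge2$ and waiting time at most $\ell$. By Theorems \ref{thm:upper} and \ref{thm:lower}, their worst asymptotic convergence rate lies between $e^{-40/\bar N}$ and $e^{-1/(400\bar N)}$. The logarithm has a precautionary origin. In Case 3, a small chance of entering the persistent state $*$, where consumption can be spread over about $H$ periods, keeps the saving rate close to one lap after lap.
\end{rem*}

A bounded utility function gives an error of order at most $\norm{A^k}$, and linear utility without income gives one of order at most $\norm{K_\sC^{k-1}}$. This suggests looking for a bound in terms of $\rho(A)$ and $\rho(K_\sC)$ alone. The last proposition shows that no such bound can give a rate below one.

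\begin{prop}\label{prop:nospectral}
For every integer $\ell\ge4$, there is a savings problem satisfying Assumption \ref{asmp:u}, with $\beta=1/2$, $y=0$, $\rho(B)=2^{-1/\ell}$, and $\rho(K_\sC)=0$, such that at some $(w,z)$,
\[
v^*(w,z)-v_k(w,z)\ge\tfrac25\,16^{-\lceil k/\ell\rceil}\qquad\text{for all }k\ge1.
\]
\end{prop}

\begin{proof}
Use the chain of Case 3 above, but with $q=3/4$ and with $*$ absorbing. Let $R(0,*)=4/3$, $R(\ell-1,0)=2^{\ell+1}$, and $R=1$ otherwise. Then $B=K$, with $K(0,1)=1/8$ and $K(\ell-1,0)=2^\ell$, and all other positive entries equal $1/2$. The product of the entries around the cycle is $1/2$, so $\rho(B)=2^{-1/\ell}$. The recursion for $h_k$ gives $h(0)=h(*)=1$ and $h(i)=2^{i+1}$ for $1\le i<\ell$. Thus $\sC=\{1,\dots,\ell-1\}$ and $K_\sC$ is nilpotent.

For $\Gamma\ge8$, put $s=3\Gamma/(4(\Gamma-1))$. Then $s\le6/7$ and $s-\sum_{i=1}^{\ell-1}\Gamma^{-i}\ge5/7$, so the fraction in
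\begin{equation}
\Gamma=2^{\ell+1}\,\frac{s-\sum_{i=1}^{\ell-1}\Gamma^{-i}}{1+s} \label{eq:Gamma}
\end{equation}
lies in $[1/4,1/2]$. By the intermediate value theorem, \eqref{eq:Gamma} has a solution $\Gamma\in[2^{\ell-1},2^\ell]$. Let $u$ be the continuous function with $u(0)=0$ and slope $2^{-j}$ on $(\Gamma^{j-1},\Gamma^j)$ for each $j\in\mathbb{Z}$. It is finite because $\Gamma>2$, and it satisfies Assumption \ref{asmp:u}. Its supergradients at $\Gamma^j$ form the interval $[2^{-j-1},2^{-j}]$.

Start from $(w,z)=(1+s,0)$, and number the laps of the cycle by $j=0,1,\dots$. Define consumption and prices as follows.
\begin{itemize}
\item In state $i\in\{0,\dots,\ell-1\}$ of lap $j$, let $c_t=\Gamma^{j-i}$ and $p_t=\frac35\,2^{i-j}$.
\item If the chain leaves for $*$ in lap $j$, then $i\ge0$ periods after its arrival let $c_t=\Gamma^{j-i}$ and $p_t=\frac9{10}\,2^{i-j}$.
\end{itemize}
By \eqref{eq:Gamma}, lap $j$ starts with wealth $(1+s)\Gamma^j$, and wealth covers consumption throughout the lap. On arrival in $*$, wealth is $\frac43s\Gamma^j=\sum_{i\ge0}\Gamma^{j-i}$. Hence $c$ is a plan. At every node, $p_t$ is a supergradient of $u$ at $c_t$, so
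\[
\tilde u(p_t)\coloneqq\sup_{c\ge0}\{u(c)-p_tc\}=u(c_t)-p_tc_t\ge0.
\]
Moreover, $p_t=\E_t[\beta R(z_t,z_{t+1})p_{t+1}]$. In state $0$ this is the identity $\frac35=\frac12\cdot\frac9{10}+\frac18\cdot\frac65$, and in the other states it is immediate.

It follows that every plan $c'$, with wealth $w'$, satisfies
\begin{equation}
\E\sum_{t<k}\beta^tp_tc_t'=p_0w-\E[\beta^kp_kw_k']. \label{eq:pv}
\end{equation}
Therefore $v_k(w,z)\le p_0w+\E\sum_{t<k}\beta^t\tilde u(p_t)$. For the plan $c$, the sequence $\E[\beta^kp_kw_k]$ is decreasing by \eqref{eq:pv}. At dates divisible by $\ell$ the state is $0$ or $*$, so $c_t\ge w_t/2$ and the sequence falls by at least half. It thus tends to zero, and the lifetime utility of $c$ equals $p_0w+\E\sum_t\beta^t\tilde u(p_t)$. Hence
\[
v^*(w,z)-v_k(w,z)\ge\E\sum_{t\ge k}\beta^t\tilde u(p_t).
\]
Keep only the node that starts lap $j=\lceil k/\ell\rceil$. It has date $j\ell$ and probability $4^{-j}$. Since $u(\Gamma^j)\ge(\Gamma/2)^j$, we have $\tilde u(p_t)\ge\frac25(\Gamma/2)^j$ there. Its contribution is therefore at least $\frac25(2^{-\ell}\Gamma/8)^j\ge\frac25\,16^{-j}$.
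\end{proof}

\begin{thebibliography}{99}

\bibitem{BianZheng2019}
B. Bian and H. Zheng. ``Turnpike Property and Convergence Rate for an Investment and Consumption Model''. 2018. arXiv:1808.04265.

\bibitem{Blackwell1965}
D. Blackwell. ``Discounted Dynamic Programming''. \emph{Annals of Mathematical Statistics} 36.1 (1965), 226--235.

\bibitem{Bray2019}
R. L. Bray. ``Strong Convergence and Dynamic Economic Models''. \emph{Quantitative Economics} 10.1 (2019), 43--65.

\bibitem{Du1990}
Y. Du. ``Fixed Points of Increasing Operators in Ordered Banach Spaces and Applications''. \emph{Applicable Analysis} 38 (1990), 1--20.

\bibitem{Kamihigashi2014}
T. Kamihigashi. ``Elementary Results on Solutions to the Bellman Equation of Dynamic Programming: Existence, Uniqueness, and Convergence''. \emph{Economic Theory} 56 (2014), 251--273.

\bibitem{LiStachurski2014}
H. Li and J. Stachurski. ``Solving the Income Fluctuation Problem with Unbounded Rewards''. \emph{Journal of Economic Dynamics and Control} 45 (2014), 353--365.

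\bibitem{LPP1995}
R. Lyons, R. Pemantle, and Y. Peres. ``Conceptual Proofs of $L\log L$ Criteria for Mean Behavior of Branching Processes''. \emph{Annals of Probability} 23.3 (1995), 1125--1138.

\bibitem{MST2020}
Q. Ma, J. Stachurski, and A. A. Toda. ``The Income Fluctuation Problem and the Evolution of Wealth''. \emph{Journal of Economic Theory} 187 (2020), 105003.

\bibitem{MortonWecker1977}
T. E. Morton and W. E. Wecker. ``Discounting, Ergodicity and Convergence for Markov Decision Processes''. \emph{Management Science} 23.8 (1977), 890--900.

\bibitem{PSY2026}
C. Peng, J. Stachurski, and C.-H. Yeh. ``A General Theory of Dynamic Programming under Long Run Discount Conditions''. 2026. arXiv:2612.38181.

\bibitem{Toda2019}
A. A. Toda. ``Wealth Distribution with Random Discount Factors''. \emph{Journal of Monetary Economics} 104 (2019), 101--113.

\bibitem{Toda2023}
A. A. Toda. ``Unbounded Markov Dynamic Programming with Weighted Supremum Norm Perov Contractions''. 2023. arXiv:2310.04593.

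\bibitem{Toda2026}
A. A. Toda. ``Conditional Impatience and Concavity of Consumption Functions''. 2026. arXiv:2608.29488.

\end{thebibliography}

\end{document}
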